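# Distributed Noise in Adversarial Settings: How Many Votes Fit in a Noise Share?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private Federated Learning without a trusted server, every client adds a share of the noise and only the sum is decrypted. A malicious client can hide extra votes in its share. Kerkouche, Ács and Castelluccia observed this in their sign-based scheme and suggested that privacy and robustness may be in fundamental conflict. We determine how much influence a share must carry, over all ways of splitting the noise and checking the messages. Let $t$ of $K$ clients be malicious, and let $\sigma$ be the noise that a trusted server would add to each coordinate. If the attack targets one coordinate, the optimal error is $\Theta(\min\{K,\sigma+t+t\sigma/\sqrt K\})$. The lower bound uses an omniscient adversary and covers every one-round protocol that applies the same check to all clients, whatever its bandwidth. If the error is averaged over the coordinates, the conflict disappears, except for extremely small privacy budgets. Sparse shares with an $L_1$ check then attain the trusted-server error $O(\sigma+t)$, which Gaussian shares cannot do under any check. We derive a private sign-based training scheme that tolerates any malicious minority.

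**Keywords:** Differential Privacy, Federated Learning, secure aggregation, robustness, lower bounds.

## 1 Introduction

Federated Learning builds a model from the updates of many clients, some of whom may be malicious. In SignFed [1], which builds on signSGD [2], each client sends only the signs of its update and the server takes a majority vote in every coordinate. The scheme is robust because each client has one vote.

Its private extension, DP-SignFed, loses this property. Clients add discrete Gaussian noise shares to their signs, and the shares are much larger than the signs. With the model of [1], 100 clients per round and noise multiplier 1, a share has a standard deviation of about 129 votes per coordinate. In the experiments of [1], a few attackers were enough to break the private scheme, and the authors proposed that the trade-off might be inherent.

Those attackers sent very large messages, which a zero-knowledge validity check would reject. However, any check must accept honest shares. We therefore ask: *if the shares, the check and the decoder are designed together, how many votes does a malicious client still get?*

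The answer differs for attacks on the whole model and for targeted attacks. Our contributions are the following.

- We propose Sparse-SignFed, whose average error under attack matches that of a trusted server. Its shares do not rely on cancellation: even the sum of their *absolute values* is only $O(\sigma)$ per coordinate on average.
- We prove that no protocol with a common check can protect every coordinate in this way. On a targeted coordinate, each malicious client is worth $\Theta(1+\sigma/\sqrt K)$ votes. One protocol is optimal for both kinds of attack.
- We prove convergence of private sign-based training against any malicious minority. The analysis of DP-SignFed in [1] assumes that all clients are honest.
- We show that the common check is a necessary hypothesis of the lower bound.

Table 1 summarizes the error bounds.

| | Average error | Targeted error |
|---|---|---|
| Trusted server | $O(\sigma+t)$ | $O(\sigma+t)$ |
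| DP-SignFed with any check | $\Omega(t\sigma/\sqrt K)$ | $\Omega(t\sigma/\sqrt K)$ |
| Best protocol with a common check | $\Theta(\sigma+t)$ | $\Theta(\sigma+t+t\sigma/\sqrt K)$ |

*Table 1: Error in votes, capped at $K$, when the privacy budget satisfies $\rho\ge\Lambda/K$ (see Section 3).*

**Organization:** Section 2 gives the background and Section 3 the model. Section 4 presents the protocols, and Section 5 the attacks and lower bounds. Section 6 discusses earlier work and Section 7 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 SignFed and DP-SignFed

In each round, $K$ selected clients compute sign vectors $x_k\in\{-1,1\}^n$, where $n$ is the number of parameters. SignFed moves the model along the sign of their sum. In DP-SignFed, each client first adds to every coordinate an independent integer whose probability mass at $i$ is proportional to $e^{-i^2/2s^2}$. Secure aggregation reveals only the sum of the noisy vectors.

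### 2.2 Differential Privacy

As in [1], we measure privacy by the moments of the privacy loss. All sample spaces are countable.

**Definition 1.** Distributions $P,Q$ are *$(\rho,\delta)$-close* if there are distributions $P',Q'$, within total variation distance $\delta$ of $P,Q$ respectively, such that
$$\sum_y P'(y)^{\lambda+1}Q'(y)^{-\lambda}\le e^{\rho\lambda(\lambda+1)}\qquad\text{for all }\lambda\ge1,$$
and likewise with $P'$ and $Q'$ exchanged.

This is a slight relaxation of approximate concentrated DP [3]. In particular, $(\varepsilon,\delta)$-DP implies it with $\rho=\varepsilon^2/2$. Conversely, Markov's inequality gives $(\varepsilon,\delta'+(1+e^\varepsilon)\delta)$-DP with $\varepsilon=\rho(\lambda+1)+\ln(1/\delta')/\lambda$.

Closeness is preserved by post-processing, and both parameters add under products. By joint convexity, mixing $(\rho,\delta_i)$-close pairs with weights $w_i$ gives a $(\rho,\sum_iw_i\delta_i)$-close pair.

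## 3 Validated Aggregation

There are $t$ malicious clients and $h=K-t$ honest ones. Throughout, we assume
$$1\le t<K/2,\qquad 0<\rho\le1,\qquad 0<\delta\le\rho/(nK),$$
and we write
$$\sigma=\sqrt{n/\rho},\qquad \Lambda=\ln(nK/\delta).$$
The upper bounds also assume $\Lambda\le\min\{n,K/64\}$.

### 3.1 Protocols

A protocol consists of:

- a commutative monoid $(G,+)$;
- a set $V\subseteq G$ of *valid* messages;
- for each client, a randomizer that maps $x_k$ to a message in $V$ using independent private coins;
- a decoder $f:G\to\mathbb R^n$, which the server applies to the sum of the $K$ messages.

The set $V$, the randomizers and the decoder may depend on a public random string $\omega$. Membership in $V$ is checked perfectly and without leakage, which idealizes systems such as [4, 5]. A rejected message is replaced by a fixed valid one.

There is no limit on message length or computation. Taking $G$ to be multisets under union gives the multi-message shuffle model.

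### 3.2 Privacy Model

Let $Y$ be the sum of the honest messages. A server that colludes with the malicious clients learns $Y$. We call a protocol *$(\rho,\delta)$-private* if, for every set of $h$ honest clients, changing one honest input gives $(\rho,\delta)$-close laws of $(\omega,Y)$.

### 3.3 Security Model

**Adversarial model:** Let $A$ be the set of sums of exactly $t$ valid messages. The adversary is omniscient, as is usual in Byzantine learning [6]: it chooses $a\in A$ knowing the inputs, $\omega$ and $Y$. The server decodes faithfully and wants the honest tally $S=\sum_{k\text{ honest}}x_k$. Define
$$\mathrm{Err}_{\rm avg}=\max\ \mathbb E\sup_{a\in A}\frac1n\|f(Y+a)-S\|_1,$$
$$\mathrm{Err}_{\rm tar}=\max\ \max_{j}\ \mathbb E\sup_{a\in A}|f_j(Y+a)-S_j|,$$
where the outer maximum is over the honest set and its inputs.

The first error measures overall degradation. The second measures an attack on one coordinate chosen in advance. Clearly $\mathrm{Err}_{\rm avg}\le\mathrm{Err}_{\rm tar}$. A trusted server that collects sign vectors and adds Gaussian noise makes both errors $O(\sigma+t)$.

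## 4 Robust Privacy-Preserving Protocols

### 4.1 Sparse Noise Shares (Sparse-SignFed)

Gaussian shares have size $\sigma/\sqrt K$. Their sum has size $\sigma$ only because they cancel, and malicious shares need not cancel. We instead use the negative binomial splitting of discrete Laplace noise [7, 8], in which a share is usually zero and occasionally large.

Let $\mathrm{NB}(c,q)$ be the distribution on the non-negative integers with generating function $\big(\frac{1-q}{1-qz}\big)^c$. Set
$$r=\min\{\lceil h\Lambda/n\rceil,\lfloor\sigma^2\rfloor\},\quad b=\frac{4\sigma}{\sqrt r},\quad q=e^{-1/b},\quad B=2b\Big(\frac{2nr}{h}+\Lambda\Big).$$
For large models, $n\ge K\Lambda$, this gives $r=1$ and $B\le24n\sigma/h$.

> **Algorithm 1: Sparse-SignFed**
>
> **Client $k$:** Draw $\xi_k\in\mathbb Z^n$ with independent entries, each the difference of two independent $\mathrm{NB}(r/h,q)$ variables. If $\|\xi_k\|_1>B$, set $\xi_k=0$. Send $x_k+\xi_k$.
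>
> **Check:** Accept $z\in\mathbb Z^n$ if $\sum_j\max\{|z_j|-1,0\}\le B$.
>
> **Server:** Clip each coordinate of the sum to $[-h,h]$.

**Theorem 1 (Privacy and robustness of Sparse-SignFed).** *Sparse-SignFed is $(\rho/2,\delta/2)$-private, and*
$$\mathrm{Err}_{\rm avg}=O\Big(\sigma+t+t\sqrt{\Lambda/(\rho K)}\Big).$$
*If $n\ge K\Lambda$, then also $\mathbb E\sup_a\frac1n\|f(Y+a)-S\|_2^2=O(\sigma^2+t^2)$ for all inputs.*

The proof is in Appendix A.1. The result extends from signs to the clipped updates of standard Federated Learning.

**Corollary 1.** *If $n\ge K\Lambda$, there is a $(\rho,\delta)$-private protocol for inputs in the Euclidean unit ball of $\mathbb R^n$ that estimates the honest sum, under attack, with expected squared Euclidean error $O(n/\rho+t^2)$.*

### 4.2 One-Bit Messages (RR-SignFed)

In Sparse-SignFed, the adversary may spend its whole $L_1$ budget on a few coordinates. To limit this we use randomized response, whose amplification under aggregation is well known [9, 10].

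Let $\theta\in(0,1)$ solve $h(1-\theta)=64\sigma^2\theta^2$. Independently in each coordinate, a client sends its sign with probability $\theta$ and a uniform sign otherwise. The valid set is $\{-1,1\}^n$, and the server divides the sum by $\theta$.

**Theorem 2 (Privacy and robustness of RR-SignFed).** *RR-SignFed is $(\rho/2,\delta/2)$-private, and $\mathrm{Err}_{\rm tar}\le12\sigma+2t+16t\sigma/\sqrt K$.*

The proof is in Appendix A.2.

### 4.3 Communication Overhead

RR-SignFed needs $\lceil\log_2(K+1)\rceil$ bits per parameter at every privacy level. In Sparse-SignFed, every coordinate of the aggregate has absolute value at most $K(B+1)$, and $B\le24n\sigma$. Hence $O(\log(nK/\rho))$ bits per parameter suffice.

### 4.4 Convergence

A small average error is not enough for training, because the gradient may be concentrated on the attacked coordinates. We therefore vote on random directions. As in [11], we keep only about $\rho K^2$ of them.

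Pad $n$ to a power of two, and let
$$d=\min\{n,\lfloor10^{-7}\rho(K-2t)^2\rfloor\}.$$
In every round, the server multiplies the columns of a $\pm1$ Hadamard matrix by fresh public random signs. Let $u_1,\dots,u_d$ be the first $d$ rows. Client $k$ has a gradient estimate $\hat g_k$ and enters the signs of $\langle u_j,\hat g_k\rangle$ into Sparse-SignFed in dimension $d$. Given the aggregate $z$, the server sets
$$w\leftarrow w-\gamma\sum_{j\le d}\operatorname{sign}(z_j)\,u_j.$$
Here and below, $\operatorname{sign}(0)=1$.

**Assumptions:**

1. The loss $\mathcal L$ has an $L$-Lipschitz gradient, and $\mathcal L(w_0)-\inf\mathcal L\le\Delta$.
2. Given the past, the honest estimates are independent of the fresh signs and satisfy $\frac1h\sum_k\mathbb E\|\hat g_k-\nabla\mathcal L(w)\|_2\le\tau$.

**Theorem 3 (Convergence under attack).** *Suppose $d\ge K\Lambda$, and let $\alpha=t/K$ and $\gamma=\sqrt{2\Delta/(LdnT)}$. Every round is $(\rho,\delta)$-private, and against every adversary*
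$$\frac1T\sum_{i<T}\mathbb E\|\nabla\mathcal L(w_i)\|_2\le O\Big(1+\frac{\sigma}{(1-2\alpha)K}\Big)\sqrt{\frac{L\Delta}T}+\frac{24\tau}{1-2\alpha}.$$

The proof is in Appendix A.3. With identically distributed data and batch size $T$, as in [1], we have $\tau=O(T^{-1/2})$. The attack-free bound in [1] uses other norms and assumptions, but privacy enters it through the same ratio $\sigma/K$.

## 5 Security Analysis

### 5.1 DP-SignFed Security Analysis

Consider the following *cloning attack*. The coalition generates one honest message for the all-ones input, and every member sends it. The attack does not look at $Y$. Each malicious message has the law of an honest one, so it passes any per-message check as often as an honest message does.

**Proposition 1.** *Suppose the shares are discrete Gaussian with parameter $s\ge1$. For every decoder, there is an input on which the cloning attack causes expected average error at least $\min\{ts,h\}/10$.*

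The proof is in Appendix A.4. In DP-SignFed, $s$ is of order $\sigma/\sqrt K$, so the scheme cannot be repaired without changing its shares.

### 5.2 Security Analysis of Arbitrary Protocols

The next theorem applies to every protocol, even if the server only wants the winner of each vote.

**Theorem 4 (Overturning a vote).** *Consider a $(\rho,\delta)$-private protocol and decision rules $D_1,\dots,D_n:G\to\{-1,1\}$, which may depend on $\omega$. Let $1\le m\le h$ be an integer with*
$$m<\frac{\sigma}{51}\max\Big\{1,\frac t{\sqrt h}\Big\},$$
*and fix the inputs of $h-m$ honest clients arbitrarily. Then there are a coordinate $j$ and inputs for the other $m$ honest clients, all agreeing at $j$, with the following property. With probability greater than $1/4$, some $a\in A$ makes $D_j(Y+a)$ the opposite of their common vote.*

In particular, more than $51K^{3/2}/\sigma$ malicious clients can overturn a *unanimous* honest vote.

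The proof is in Appendix A.5, and the idea is as follows. The decoder may be very irregular, but robustness gives us a regular function of $Y$: the number of messages needed to confuse $Y$ with an aggregate that is safely decoded as $-1$. One client changes this number by at most one, so its variance is small. It also tracks the vote. A fingerprinting argument shows that a private aggregate cannot have $n$ such functions.

**Theorem 5 (Optimal errors).** *Every $(\rho,\delta)$-private protocol satisfies*
$$\mathrm{Err}_{\rm tar}=\Omega\Big(\min\Big\{K,\ \sigma+t+\frac{t\sigma}{\sqrt K}\Big\}\Big),\qquad \mathrm{Err}_{\rm avg}=\Omega\Big(\min\Big\{K,\ \sigma+t+\frac{t}{\sqrt{\rho K}}\Big\}\Big).$$
*A single $(\rho,\delta)$-private protocol matches both bounds up to absolute constants, except for a factor $\sqrt\Lambda$ on the term $t/\sqrt{\rho K}$. In particular, both bounds are tight when $\rho\ge\Lambda/K$.*

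The proof is in Appendix A.6.

For the usual decoders, the adversary does not need to see $Y$. Suppose that $V$ is finite and that $f_j$ is a monotone function of an additive map $G\to\mathbb R$. The extreme values of $f_j(Y+a)$ are then reached by sending $t$ copies of the message that maximizes, or minimizes, this map. One of these two blind attacks achieves at least half of $\mathrm{Err}_{\rm tar}$.

### 5.3 Client-Specific Checks

The proof of Theorem 4 uses the fact that a malicious client may send any message that an honest client could send. This hypothesis cannot be dropped.

**Proposition 2.** *Fix $\eta\in(0,1)$, let $K$ be large enough, and let $t\le K^{1-\eta}$. If each client may have its own valid set, there is a $(\rho,\delta)$-private one-round protocol with $\mathrm{Err}_{\rm tar}=O(t+\sigma\Lambda^2)$.*

The construction, in Appendix A.7, elects a few clients to supply all the noise. Its messages are exponentially long, so it serves only to mark the limits of the lower bound.

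## 6 Related Work

**Manipulation of Private Protocols:** Cheu, Smith and Ullman [12] showed that non-interactive locally private protocols amplify manipulation, and Allouah et al. [13] proved a related trade-off for learning. These arguments need each individual message to be private. In our model only the sum is private, and a single message may reveal its input entirely. We know of no earlier manipulation lower bound that covers all such protocols.

**Robustness without a Trusted Server:** Talwar [14] studies poisoning-robust private summation with a norm check. PRIME [5] combines private mean estimation with secure aggregation that resists faulty inputs. These two works are the closest to our setting.

In the shuffle model, Cheu and Zhilyaev [15] bound the influence of corrupt users on a histogram protocol. Wang et al. [16] use a hierarchy of shufflers and need no validity proofs, but their error is multiplied by the number of attackers and by polylogarithmic factors. In CafCor [17], the privacy term of the excess loss is $t+1$ times that of a trusted server.

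In Corollary 1 the costs of privacy and of the attack are additive. The models differ, however: CafCor uses no validity check, and its robustness term adapts to the spread of the honest updates. Noise can also be generated or selected jointly, using interaction or several servers [18, 19, 20]. Such protocols are outside our lower bound.

**Techniques:** The splitting of Laplace noise into Gamma shares appears in [7], and its discrete version is used in [8]. Our contribution in Section 4.1 is to pair it with an $L_1$ check and to show that the result is optimally robust. The mechanism of Section 4.2 is not new, and its privacy proof follows the idea of [9].

Lemma 1 below is a version of the fingerprinting argument [21, 22, 23], and the attack-free $\Omega(\sigma)$ bound is known from that literature. Concentration of measure was used to construct poisoning attacks in [24]. Theorem 4 combines these two ideas through a distance on aggregates.

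## 7 Summary and Discussion

Our results lead to three observations.

1. For overall degradation, the trade-off observed in [1] can be removed by changing the shares and checking them. Suppose a small constant fraction of the clients is malicious and $\rho\ge\Lambda/K$. Then order $\sqrt{n/\rho}$ clients per round keep the average error to a small fraction of $K$, as with a trusted server.
2. For targeted attacks, the trade-off is inherent in one-round aggregation with a common check. Obtaining the same accuracy on every coordinate takes order $n/\rho$ clients, as many as local Gaussian noise needs without any attack.
3. More bandwidth does not remove this cost. Checks tied to client identities can reduce it greatly, at least when $t\le K^{1-\eta}$.

The results are theoretical and the constants are not optimized. The lower bound concerns one round of voting, and does not by itself give a backdoor for a particular network. We leave open the optimal targeted error for blind adversaries with arbitrary decoders, and for client-specific checks when $t=\Theta(K)$.

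## References

[1] R. Kerkouche, G. Ács, C. Castelluccia. Federated learning in adversarial settings. arXiv:2010.07808, 2020.

[2] J. Bernstein, J. Zhao, K. Azizzadenesheli, A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. ICLR 2019.

[3] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[4] H. Corrigan-Gibbs, D. Boneh. Prio: private, robust, and scalable computation of aggregate statistics. NSDI 2017.

[5] L. Bangalore, A. Cheu, M. Venkitasubramaniam. PRIME: differentially private distributed mean estimation with malicious security. IACR ePrint 2024/1771.

[6] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS 2017.

[7] G. Ács, C. Castelluccia. I have a DREAM! (Differentially private smart metering). Information Hiding 2011.

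[8] B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. CCS 2020.

[9] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. Eurocrypt 2019.

[10] W.-N. Chen, A. Özgür, P. Kairouz. The Poisson binomial mechanism for unbiased federated learning with secure aggregation. ICML 2022.

[11] W.-N. Chen, C. Choquette-Choo, P. Kairouz, A. T. Suresh. The fundamental price of secure aggregation in differentially private federated learning. ICML 2022.

[12] A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE S&P 2021.

[13] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. On the privacy-robustness-utility trilemma in distributed learning. ICML 2023.

[14] K. Talwar. Differential secrecy for distributed data and applications to robust differentially secure vector summation. FORC 2022.

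[15] A. Cheu, M. Zhilyaev. Differentially private histograms in the shuffle model from fake users. arXiv:2104.02739, 2021.

[16] S. Wang et al. Defense against poisoning attacks under shuffle-DP. SIGMOD 2026. arXiv:2605.00625.

[17] Y. Allouah, R. Guerraoui, J. Stephan. Towards trustworthy federated learning with untrusted participants. ICML 2025.

[18] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. Eurocrypt 2006.

[19] D. Keeler, C. Komlo, E. Lepert, S. Veitch, X. He. DPrio: efficient differential privacy with high utility for Prio. PoPETs 2023.

[20] F. Wang et al. Verifiable differential privacy for secure aggregation in malicious settings. arXiv:2612.01647, 2026.

[21] G. Tardos. Optimal probabilistic fingerprint codes. J. ACM, 2008.

[22] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

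[23] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[24] S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. AAAI 2019.

[25] C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.

[26] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory, 2010.

[27] S. Szarek. On the best constants in the Khinchin inequality. Studia Math., 1976.

[28] E. Chattopadhyay, D. Zuckerman. Explicit two-source extractors and resilient functions. Ann. of Math., 2019.

## A Appendix

We use the bounded differences inequality [25]. If $W$ is a function of $r$ independent variables, and changing one of them changes $W$ by at most $c$, then for all real $\nu$,
$$\mathbb E\,e^{\nu(W-\mathbb EW)}\le e^{\nu^2rc^2/8},\qquad\text{and hence}\qquad \operatorname{Var}W\le rc^2/4.\tag{1}$$

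### A.1 Proofs of Theorem 1 and Corollary 1

**Privacy.** First ignore the truncation at $B$. The coordinates are then independent. In each one, the total honest noise is a sum of $r$ independent variables with law $P(i)\propto e^{-|i|/b}$. Changing one input shifts the coordinate by $0$ or $\pm2$. Let $P'$ be the corresponding shift of $P$, so that $\ell=P'/P$ takes values in $[e^{-2/b},e^{2/b}]$.

Let $\Pi=P^{\otimes r}$. Let $\Pi'$ be obtained from $\Pi$ by drawing one uniformly chosen entry from $P'$ instead. Summing the entries gives the unshifted and the shifted noise, so it suffices to compare $\Pi$ and $\Pi'$. Their privacy loss is
$$W=\ln\frac{\Pi'}{\Pi}=\ln\Big(\frac1r\sum_{i}\ell(z_i)\Big).$$
Since $b\ge4$, changing one entry changes $W$ by at most $(e^{4/b}-1)/r\le8/(br)$.

The function $W$ is symmetric, so its law under $\Pi'$ equals its law under the product $P'\otimes P^{\otimes(r-1)}$. Thus (1) holds under both $\Pi$ and $\Pi'$, with right side $e^{\kappa\nu^2}$, where $\kappa=8/(rb^2)=\rho/(2n)$.

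Under $\Pi'$ we have $\mathbb Ee^{-W}=1$, so taking $\nu=-1$ gives $\mathbb EW\le\kappa$. Therefore $\mathbb E_{\Pi'}e^{\lambda W}\le e^{\kappa\lambda(\lambda+1)}$. The same argument applies to $-W$ under $\Pi$. The $n$ coordinates together are $(\rho/2,0)$-close.

Before truncation, $\|\xi_k\|_1$ is at most an $\mathrm{NB}(2nr/h,q)$ variable. The generating function of this variable at $q^{-1/2}$ equals $(1+\sqrt q)^{2nr/h}$. Hence
$$\Pr[\|\xi_k\|_1>B]\le2^{2nr/h}e^{-B/2b}\le e^{-\Lambda}.$$
Truncation changes the law of $Y$ by at most $he^{-\Lambda}\le\delta/2$ in total variation.

**Error.** Let $N$ be the total honest noise. The truncated shares are independent and symmetric, and truncation does not increase second moments. Since $P$ has variance $1/(2\sinh^2(1/2b))\le2b^2$, we get $\mathbb EN_j^2\le2rb^2=32\sigma^2$.

Every valid message has the form $x+\xi$ with $\|x\|_\infty\le1$ and $\|\xi\|_1\le B$. For each $a\in A$ there is therefore a vector $\zeta$ with $\|\zeta\|_1\le tB$ such that
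$$|f_j(Y+a)-S_j|\le|N_j|+t+\min\{2h,|\zeta_j|\}.\tag{2}$$
It follows that $\mathrm{Err}_{\rm avg}\le6\sigma+t+tB/n$. There are two cases.

- If $r=\lceil h\Lambda/n\rceil$, then $\Lambda\le nr/h$, and $B/n\le24\sigma\sqrt r/h\le24\sigma/h+24\sqrt{\Lambda/(\rho h)}$.
- Otherwise $r=\lfloor\sigma^2\rfloor<h\Lambda/n$. Then $b\le4\sqrt2$, and $B/n\le6b\Lambda/n\le34$.

Since $t\le h$ and $h>K/2$, the bound on $\mathrm{Err}_{\rm avg}$ follows.

If $n\ge K\Lambda$, then $B/n\le24\sigma/h$, and
$$\frac1n\sum_j\min\{2h,|\zeta_j|\}^2\le\frac{2htB}{n}\le48t\sigma\le24(t^2+\sigma^2).$$
Squaring (2) gives the last claim of the theorem. ∎

**Proof of Corollary 1.** By Kashin's theorem [26], there is an $n\times2n$ matrix $U$ with orthonormal rows such that every vector in the unit ball equals $(C/\sqrt n)Uy$ for some $y\in[-1,1]^{2n}$. Here $C$ is an absolute constant.

Each client rounds the entries of its $y$ to independent unbiased signs and runs Sparse-SignFed in dimension $2n$. The proof above applies because $2n\ge K\ln(2nK/\delta)$. Privacy is preserved under the mixture over roundings.

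Rounding adds variance at most $h\le\sigma^2$ per coordinate. The server applies $(C/\sqrt n)U$ to its estimate, so the expected squared error is $(C^2/n)\cdot2n\cdot O(\sigma^2+t^2)$. ∎

### A.2 Proof of Theorem 2

If $\theta\ge1/2$, then $h(1-\theta)\ge16\sigma^2$. Otherwise $h(1-\theta)>K/4$, and $1/\theta=8\sigma/\sqrt{h(1-\theta)}\le16\sigma/\sqrt K$. In both cases,
$$h(1-\theta)\ge16\Lambda,\qquad 1/\theta\le2+16\sigma/\sqrt K.\tag{3}$$

**Error.** The variable $Y_j/\theta$ has mean $S_j$ and variance $h(1-\theta^2)/\theta^2\le128\sigma^2$. So $\mathbb E|Y_j/\theta-S_j|\le12\sigma$. The coalition adds at most $t/\theta$.

**Privacy.** Fix a coordinate in which one client changes its sign, and let $r=\lceil h(1-\theta)/2\rceil$. Count this client together with the other honest clients that choose to send a uniform sign. The count stochastically dominates $\mathrm{Bin}(h,1-\theta)$. By Chernoff's bound and (3), it is below $r$ with probability at most $e^{-2\Lambda}$.

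Condition on the set of other clients that send a uniform sign, and suppose that the count is at least $r$. Then $Y_j$ is a post-processing of the sum of the changing client's message and $r-1$ uniform signs. Relative to the sum of $r$ uniform signs, with average $Z$, the two laws of this sum have densities $1\pm\theta Z$.

Let $\tilde Z$ be $Z$ clipped to $[-\frac12,\frac12]$. By symmetry, $1\pm\theta\tilde Z$ are also densities. Their total variation distance from the original ones is at most $\frac14\Pr[|Z|>\frac12]\le\frac12e^{-r/8}\le\frac12e^{-\Lambda}$.

The variable $W=\operatorname{artanh}(\theta\tilde Z)$ is symmetric and has differences at most $8\theta/(3r)$. By (1), for $\lambda\ge1$,
$$\mathbb E\frac{(1+\theta\tilde Z)^{\lambda+1}}{(1-\theta\tilde Z)^{\lambda}}=\mathbb E\frac{e^{(2\lambda+1)W}}{\cosh W}\le\exp\frac{8(2\lambda+1)^2\theta^2}{9r}\le\exp\frac{4\lambda(\lambda+1)\theta^2}{r}\le\exp\frac{\lambda(\lambda+1)}{8\sigma^2}.$$
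The reverse direction is identical. Each coordinate is therefore $(\rho/(8n),e^{-\Lambda})$-close, and the coordinates are independent. ∎

### A.3 Proof of Theorem 3

Privacy follows from Theorem 1. Fix a round and condition on the past. Write $g=\nabla\mathcal L(w)$, $y_j=\langle u_j,g\rangle$ and $\mu=K-2t$.

Decompose every message as $x+\xi$, where $\|x\|_\infty\le1$ and $\|\xi\|_1\le B\le24d\sqrt{d/\rho}/h$. For honest clients, take $x$ to be the vote. Let $J$ be the set of coordinates where the sum of all $K$ vectors $\xi$ has absolute value at least $\mu/2$. Whatever the adversary does,
$$|J|\le\frac{2KB}{\mu}\le\frac{96\,d\sqrt{d/\rho}}{\mu}\le\frac d{32}.$$

Let $W_j$ be the number of honest votes that differ from $\operatorname{sign}(y_j)$. If $j\notin J$ and $W_j\le\mu/4$, then
$$\operatorname{sign}(y_j)\,z_j>h-2W_j-t-\mu/2\ge0.$$
Moreover, $|y_j|W_j\le\sum_k|\langle u_j,\hat g_k-g\rangle|$, where the sum is over honest clients. Hence
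$$\sum_jy_j\operatorname{sign}(z_j)\ge\|y\|_1-2\sqrt{d/32}\,\|y\|_2-\frac8\mu\sum_{j,k}|\langle u_j,\hat g_k-g\rangle|.$$

Each $u_j$ is a uniform sign vector. For a fixed vector $v$ we thus have $\mathbb E\langle u_j,v\rangle^2=\|v\|_2^2$, and $\mathbb E|\langle u_j,v\rangle|\ge\|v\|_2/\sqrt2$ by Khinchin's inequality [27]. Since $1/\sqrt2-2/\sqrt{32}>1/3$, the right side has expectation at least $d(\|g\|_2/3-8h\tau/\mu)$.

The $u_j$ are orthogonal, so the step has squared length $\gamma^2dn$. By smoothness,
$$\mathbb E\mathcal L(w_{i+1})\le\mathbb E\mathcal L(w_i)-\gamma d\Big(\frac{\mathbb E\|\nabla\mathcal L(w_i)\|_2}{3}-\frac{8h\tau}\mu\Big)+\frac{L\gamma^2dn}2.$$
Summing over $i<T$ bounds the average gradient norm by $3\sqrt{2L\Delta n/(dT)}+24h\tau/\mu$. Finally, $\sqrt{n/d}=O(1+\sigma/\mu)$ and $h/\mu\le1/(1-2\alpha)$. ∎

### A.4 Proof of Proposition 1

Let $i=\lfloor\min\{s,h/t\}\rfloor\ge1$. Give $ti$ honest clients the same uniformly random input $x$, and fix the other inputs. If $\xi$ is the cloned share and $N$ is the honest noise, the aggregate equals $t(ix+\xi)+N$ plus a constant. Its coordinates are independent.

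By Poisson summation, the normalizing constant of the discrete Gaussian is at least $\sqrt{2\pi}s$. A unit shift of a unimodal distribution moves it, in total variation, by its largest mass. The laws of coordinate $j$ given $x_j=1$ and given $x_j=-1$ are therefore at distance at most $2i/(\sqrt{2\pi}s)<0.8$.

The two values of $S_j$ differ by $2ti$. Every estimate of $S_j$ thus has expected error at least $0.2\,ti\ge\min\{ts,h\}/10$. Average over $j$ and choose the worst $x$. ∎

### A.5 Proof of Theorem 4

Fix the inputs of $h-m$ honest clients, and call the others $1,\dots,m$. For $p\in[-1,1]^n$, draw their entries $x_{kj}\in\{-1,1\}$ independently with mean $p_j$.

**Lemma 1.** *Let $F_1,\dots,F_n$ be functions of $(\omega,Y)$, each with values in an interval of length at most $\sqrt{Kv}$. Suppose that $\operatorname{Var}_p(F_j\mid\omega)\le v$ for all $j$, $p$ and $\omega$. Let $g_j(p)=\mathbb E_pF_j$, which is a polynomial in $p$. Then, for all $p\in(-1,1)^n$,*
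$$\sum_j\sqrt{1-p_j^2}\,|\partial_jg_j(p)|\le8m\sqrt{\rho nv}.$$

*Proof.* Put
$$U_{kj}=\operatorname{sign}(\partial_jg_j(p))\frac{x_{kj}-p_j}{\sqrt{1-p_j^2}},\qquad T_k(\omega,y)=\sum_j\big(F_j(\omega,y)-\mathbb E_p[F_j\mid\omega]\big)U_{kj}.$$
The $U_{kj}$ are independent, with mean zero and variance one. The logarithmic derivative of the probability of $x_{kj}$ is $(x_{kj}-p_j)/(1-p_j^2)$. So the left side of the lemma equals $\sum_{k\le m}\mathbb E\,T_k(\omega,Y)$.

Fix $k$. Let $Y'$ be the honest aggregate when $x_k$ is replaced by an independent copy. Then $(\omega,Y')$ has the law of $(\omega,Y)$ and is independent of $U_k$. Hence
$$\mathbb E\,T_k(\omega,Y')=0,\qquad\mathbb E\,T_k(\omega,Y')^2\le nv.$$
Also $|T_k|\le M:=\sqrt{Kv}\,\|U_k\|_1$, and $\mathbb EM^2\le Kvn^2$.

Now condition on all inputs, including the copy. The laws $P$ of $(\omega,Y)$ and $Q$ of $(\omega,Y')$ are $(\rho,\delta)$-close. Definition 1 with $\lambda=1$ gives $\chi^2(P'\|Q')\le e^{2\rho}-1\le7\rho$. By Cauchy–Schwarz,
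$$\mathbb E_PT_k-\mathbb E_QT_k\le4\delta M+\sqrt{7\rho\,(\mathbb E_QT_k^2+\delta M^2)}.$$
Average over the inputs, using Jensen's inequality and $\delta\le\rho/(nK)$. This gives
$$\mathbb E\,T_k(\omega,Y)\le4\rho\sqrt{v/K}+\sqrt{14\rho nv}\le8\sqrt{\rho nv}.\qquad∎$$

**A distance on aggregates.** Fix $\omega$. For $y,y'\in G$, let $\operatorname{dist}(y,y')$ be the least $i\ge0$ such that $y+a=y'+a'$, where $a$ and $a'$ are each a sum of exactly $i$ valid messages. If there is no such $i$, the distance is infinite.

The triangle inequality holds: if $y+a=y'+a'$ and $y'+c=y''+c'$, then $y+a+c=y''+a'+c'$. Replacing one valid summand $z$ by another one $z'$ moves a sum by at most one, because $(y+z)+z'=(y+z')+z$.

Define
$$C_j^\pm=\{y:D_j(y+a)=\pm1\text{ for all }a\in A\},\qquad F_j(\omega,y)=\min\{t,\operatorname{dist}(y,C_j^-)\}.$$
Clearly $F_j=0$ on $C_j^-$. We claim that $F_j=t$ on $C_j^+$. Otherwise some $y\in C_j^+$ and $y'\in C_j^-$ are at distance less than $t$. Padding both sides with copies of one valid message gives $y+a=y'+a'$ with $a,a'\in A$. This aggregate would be decoded as both $1$ and $-1$, which is impossible.

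Given $\omega$, the $h$ honest messages are independent, and each changes $F_j$ by at most one. By (1), and since $0\le F_j\le t$, the conditional variance is at most $v=\min\{h,t^2\}$. Also $t\le\sqrt{Kv}$, so Lemma 1 applies.

**Conclusion.** Suppose that the theorem fails. Then, whenever the $m$ clients all vote $\pm1$ at $j$, we have $Y\in C_j^\pm$ with probability at least $3/4$. Therefore $g_j\ge3t/4$ when $p_j=1$, and $g_j\le t/4$ when $p_j=-1$.

Take $p_j=\sin\varphi_j$, with the $\varphi_j$ independent and uniform on $(-\pi/2,\pi/2)$. Integrating over $\varphi_j$ gives
$$\mathbb E\Big[\sqrt{1-p_j^2}\,\partial_jg_j\Big]=\frac1\pi\,\mathbb E\big[g_j|_{p_j=1}-g_j|_{p_j=-1}\big]\ge\frac t{2\pi}.$$
By Lemma 1, $nt/(2\pi)\le8m\sqrt{\rho nv}$. Hence
$$m\ge\frac{\sigma t}{16\pi\sqrt v}\ge\frac\sigma{51}\max\Big\{1,\frac t{\sqrt h}\Big\},$$
which contradicts the choice of $m$. ∎

### A.6 Proof of Theorem 5

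Since $\mathrm{Err}_{\rm tar}\ge\mathrm{Err}_{\rm avg}$, it suffices to prove the following four lower bounds. Whenever $m$ clients are singled out, $S^0$ denotes the sum of the fixed inputs of the other $h-m$.

**The term $t$.** Consider two inputs in which the same $t$ honest clients hold $\mathbf 1$ and $-\mathbf 1$, respectively. In each case, let the coalition run those clients' randomizers on the opposite input. The two aggregates have the same law, and the tallies differ by $2t$ in every coordinate. Thus $\mathrm{Err}_{\rm avg}\ge t\ge1$.

**The term $t\sigma/\sqrt K$.** Let $m=\lceil4\,\mathrm{Err}_{\rm tar}\rceil\le5\,\mathrm{Err}_{\rm tar}$. If $m>h$, the error is $\Omega(K)$. Otherwise take $D_j=\operatorname{sign}(f_j-S_j^0)$. Contradicting $m$ agreeing clients requires $|f_j-S_j|\ge m$. By Markov's inequality, the adversary can achieve this with probability at most $1/4$. Theorem 4 therefore gives $m\ge t\sigma/(51\sqrt h)$.

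**The term $t/\sqrt{\rho K}$.** Restrict the inputs to $\pm\mathbf 1$ and decode by $\frac1n\sum_jf_j$. This is a private protocol in dimension one, and its targeted error is at most $\mathrm{Err}_{\rm avg}$. Apply the previous bound with $n=1$.

**The term $\sigma$.** Let $m=\lceil6\,\mathrm{Err}_{\rm avg}\rceil\le7\,\mathrm{Err}_{\rm avg}$. Again we may assume $m\le h$. Fix $a\in A$, and let $F_j$ be $(f_j(Y+a)-S_j^0)/m$ clipped to $[-1,1]$.

Take $p$ uniform on $(-1,1)^n$, and let $\bar x$ be the average of the $m$ random inputs. Then $\mathbb E[p_j\bar x_j]=1/3$ and $\mathbb E\|F-\bar x\|_1\le n/6$. Integration by parts gives
$$\sum_j\mathbb E[(1-p_j^2)\,\partial_jg_j]=2\sum_j\mathbb E[p_jF_j]\ge n/3.$$
Lemma 1 with $v=2$ yields $m\ge\sigma/34$.

**Upper bound.** Run Sparse-SignFed and RR-SignFed side by side with independent coins. The pair is $(\rho,\delta)$-private. Let $f^1,f^2$ be the two estimates, and let $H$ be the honest part of $f^2$.

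The interval $[f_j^2-t/\theta,\ f_j^2+t/\theta]$ always contains $H_j$. Take the point of this interval nearest to $f_j^1$. Its distance from $H_j$ is at most $\min\{2t/\theta,|f_j^1-H_j|\}$. Its distance from $S_j$ is therefore at most
$$2|H_j-S_j|+\min\{2t/\theta,\ |f_j^1-S_j|\}.$$
Output this point clipped to $[-h,h]$. Both upper bounds follow from $\mathbb E|H_j-S_j|\le12\sigma$, inequality (3) and Theorem 1. ∎

### A.7 Proof of Proposition 2

We use the following result of [28]. For fixed $\eta$, there is $c>0$ such that for all large $K$ some function $\phi:\{0,1\}^K\to\{0,1\}$ has these two properties:

- $|\mathbb E\phi-\frac12|\le K^{-c}$;
- for every set of $t$ variables, uniform values of the other variables leave $\phi$ undetermined with probability at most $t/K^{1-\eta/2}$.

**Elections.** In an election, $\phi$ is applied $\ell=\lfloor\log_2K\rfloor$ times, each time to one fresh bit from every client. The $\ell$ outputs name a leader. Call an election *good* if the honest bits determine the leader and that leader is honest. For large $K$, an election fails to be good with probability at most
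$$\ell K^{-\eta/2}+t\big(\tfrac12+K^{-c}\big)^\ell\le1/e.$$
We hold $R=\lceil\Lambda\rceil$ independent elections. At least one is good, except with probability $e^{-\Lambda}$.

**Messages.** Client $k$ draws a string $\beta_k$ containing all its election bits, and writes it in a slot of the message reserved for $k$. For each election $i$, it draws a vector $\xi_{k,i}$ of independent discrete Laplace variables with $b=4\sigma$. It replaces this vector by zero if $\|\xi_{k,i}\|_\infty>M:=8\sigma\Lambda$.

The client also sends a table indexed by all possible tuples $\beta'=(\beta_1',\dots,\beta_K')$. The entries are vectors modulo an integer larger than $2(K+RM)$.

- If $\beta_k'\ne\beta_k$, the entry is independent and uniform.
- If $\beta_k'=\beta_k$, the entry is $x_k+\sum_i\xi_{k,i}$, summed over the elections that $k$ wins under $\beta'$.

The check for client $k$ requires all other clients' slots to be zero. It also requires each entry of the second kind to have sup-norm at most $1+M\cdot(\text{number of elections that }k\text{ wins under }\beta')$.

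The server reads $\beta$ from the slots and outputs entry $\beta$ of the summed table. There are $R$ wins in total, so the error in every coordinate is at most $t+RM$.

**Privacy.** Condition on the honest strings, and suppose that election $i$ is good, with leader $k$. In the honest sum, the entries whose index disagrees with some honest string are independent and uniform. Every other entry equals $S+\xi_{k,i}$ plus noise that is independent of $\xi_{k,i}$ and of the inputs.

Thus $Y$ is a post-processing of $S+\xi_{k,i}$. By the case $r=1$ of Appendix A.1 and the Laplace tail bound, this vector is $(\rho/2,\,2ne^{-2\Lambda})$-private. Finally, $e^{-\Lambda}+2ne^{-2\Lambda}\le\delta$. ∎
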